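# The Sharp Exponent for the Gradient-Regularized Chebyshev–Halley Method at Singular Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gradient-regularized Chebyshev–Halley method shifts the Hessian by $H\|\nabla f(x_k)\|^\alpha$ times the identity and takes full steps. We ask how large $\alpha$ may be when $H$ is fixed and the Hessian at the minimizer is singular. We consider smooth convex functions that grow at least like a power of the distance to the minimizer, which include all convex analytic functions with bounded level sets. Let $m\in\{4,6,8,\dots\}$ be the order of vanishing of $f-f^*$ on the null space of that Hessian. The worst-case threshold is exactly $(m-2)/(m-1)$. Up to this exponent, the method converges from any given bounded set if $H$ is large enough, and so does the regularized Newton method. For each $m$, there is one convex polynomial in three variables on which the Chebyshev–Halley method fails for every larger $\alpha\le1$ and every $H$, from suitable starting points arbitrarily close to the minimizer. For $\alpha=4/5$, we also give convex polynomials in two variables on which an open set of starting points converges more slowly than $k^{-3}$.

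**Keywords:** Chebyshev–Halley method; gradient regularization; singular Hessian; convex polynomial; sharp threshold

**MSC:** 49M15; 65K05; 90C25

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is smooth and convex and its Hessian at the minimizer is singular.

Gradient regularization makes Newton's method well defined on such problems by adding $\lambda_kI$ to the Hessian, with $\lambda_k=H\|\nabla f(x_k)\|^\alpha$. Polyak [1] used $\alpha=1$. Mishchenko [2] and Doikov and Nesterov [3] obtained the rate $O(k^{-2})$ with $\alpha=1/2$ for Lipschitz Hessians. Doikov et al. [4] obtained $O(k^{-3})$ with $\alpha=2/3$ for Lipschitz third derivatives. They also allow larger exponents, but then adjust $H$ by a search at every iteration.

With a fixed $H$, the exponent $\alpha=1$ is known to work for quasi-self-concordant functions [5], and locally under a Lipschitz error bound [6]. Both conditions exclude an isolated minimizer with a singular Hessian. Lee and Wright [7] give further results under error bounds, and Wu et al. [8] analyze general exponents on one-dimensional examples of power type. Singular minimizers have also been studied for adaptive tensor methods [9] and adaptive gradient descent [10].

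Xiao et al. [11] combined gradient regularization with the Chebyshev–Halley correction. Their method admits $\alpha\in[2/3,1]$, and their Theorem 2 states the rate $O(k^{-5})$ for $\alpha=4/5$. However, the descent inequality behind this statement requires $\lambda_k\ge c_1\|\nabla f(x_k)\|^{2/3}$, which that choice violates near the minimizer. This leaves a basic question: **for which exponents does the method converge, if $f$ is as smooth as we like?**

We show that the worst-case answer is determined by the order $m$ of vanishing of $f-f^*$ on the null space of the Hessian. The threshold is

$$\alpha_m=\frac{m-2}{m-1}=\frac23,\ \frac45,\ \frac67,\ \dots$$

Theorem 1 proves convergence for $\alpha\le\alpha_m$ and large $H$, in every dimension, under a polynomial growth assumption. Theorem 2 shows that no larger exponent has this guarantee, even for polynomials. Thus the two exponents singled out in [11] are the first two thresholds. Theorem 3 shows that exceeding $2/3$ can also slow the method down on an open set of starting points. To our knowledge, the convergence result is new for $\alpha>2/3$ even without the correction.

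Several ideas come from earlier work. We measure progress by distance, as in the analysis of Polyak's stepsize [12]. We control derivatives by the shape of level sets, as in the theory of convex functions of finite type [13], and split the space along the Hessian as in [10]. The bound on the third derivative adapts an argument of Nesterov [14], also used in [11]. Theorem 2 uses the standard horseshoe argument with invariant cones [15]. Theorem 3 uses attracting extraneous fixed points, which are known for scalar root-finding methods [16,17].

Section 2 states the assumptions and the method. Section 3 proves convergence. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. Gradient-Regularized Chebyshev–Halley Method

We write $\nabla^3f(x)uu$ for the vector $\nabla^3f(x)[u,u,\cdot]$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

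**Assumption 1.** The function $f$ is convex and $C^\infty$, with a minimizer $x^*$ and minimum $f^*$. For some integer $M$, we have $f(x)-f^*\gtrsim\|x-x^*\|^M$ near $x^*$.

Every convex real-analytic function with bounded level sets satisfies this assumption. Its minimizer is unique, because an analytic function that is constant on a segment is constant on the whole line. The growth bound is then the Łojasiewicz inequality [18], which locally bounds the absolute value of an analytic function from below by a multiple of a power of the distance to its zero set.

**Assumption 2.** The null space $\mathcal N$ of $\nabla^2f(x^*)$ is not $\{0\}$.

The *degeneracy order* $m$ is the lowest degree of a nonzero term in the Taylor series of $u\mapsto f(x^*+u)-f^*$ on $\mathcal N$. This function is nonnegative, so $m$ is even and $4\le m\le M$. Different directions in $\mathcal N$ may have different orders of growth.

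**Algorithm 1.** Choose $x_0$, $\alpha\in(0,1]$, $H>0$ and $\theta\in\{0,1\}$. While $\nabla f(x_k)\ne0$, set $\lambda_k=H\|\nabla f(x_k)\|^\alpha$, solve

$$
\begin{aligned}
(\nabla^2f(x_k)+\lambda_kI)s_k^1&=-\nabla f(x_k),\\
(\nabla^2f(x_k)+\lambda_kI)s_k&=-\nabla f(x_k)-\tfrac\theta2\nabla^3f(x_k)s_k^1s_k^1,
\end{aligned}\tag{1}
$$

and put $x_{k+1}=x_k+s_k$.

For $\theta=1$ this is the method of [11]. For $\theta=0$ it is the regularized Newton method.

## 3. Convergence Analysis

Throughout this section, Assumptions 1 and 2 hold, $0<\alpha\le\alpha_m$, $x^*=0$ and $f^*=0$. Constants depend only on $f$ and $\alpha$, and not on $H$. Let $\mathcal R=\mathcal N^\perp$. Subscripts $\mathcal R$ and $\mathcal N$ denote orthogonal components. For $x\ne0$ near $0$, put

$$t=f(x),\quad g=\nabla f(x),\quad G=\|g\|,\quad B=\nabla^2f(x),\quad T=\nabla^3f(x),$$

$$r=\|x_{\mathcal R}\|,\qquad \tau=t^{1/2-1/m},\qquad \|u\|_x^2=u^TBu .$$

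We work in a neighborhood where $t\le1$ and $B_{\mathcal{RR}}\succeq\mu I$ for a constant $\mu\in(0,1]$. If $\mathcal R=\{0\}$, all its components are zero and we take $\mu=1$.

Let $K=\{z:f(z)\le t\}$, and let $|\cdot|_t$ be the norm whose unit ball is $K-K$. Then $|x|_t\le1$. We first estimate the derivatives in this norm.

**Lemma 1.** For $x\ne0$ near $0$ and all vectors $u,v,u_i$,

$$\|u\|\lesssim t^{1/M}|u|_t,\qquad \sqrt t\,|u|_t\lesssim\|u_{\mathcal R}\|+\tau\|u_{\mathcal N}\|,\tag{2}$$

$$|\nabla^jf(z)[u_1,\dots,u_j]|\lesssim t\,|u_1|_t\cdots|u_j|_t\qquad(1\le j\le4,\ |z|_t\le2),\tag{3}$$

$$|T[u,u,v]|\lesssim\sqrt t\,|u|_t\|u\|_x|v|_t,\qquad\|Tuu\|\lesssim\|u\|\,\|u\|_x,\tag{4}$$

$$\|g-\nabla^2f(0)x\|\lesssim\|x\|\sqrt t.\tag{5}$$

**Proof.** By Assumption 1, $K$ lies in a ball of radius $O(t^{1/M})$. It contains a ball of radius $\asymp\sqrt t$ about $0$, and a ball of $\mathcal N$ of radius $\asymp t^{1/m}$. This proves (2).

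Let $P$ be the Taylor polynomial of $f$ at $0$ of degree $M$. Then $|P|\lesssim t$ on $K$. For (3), assume $|u_i|_t\le1$, and write $z/2,u_1,\dots,u_j$ as differences of points $v_1,\dots,v_{2j+2}\in K$. Since $K$ is convex and contains $0$, the polynomial $\beta\mapsto P(\sum\beta_iv_i)$ is $O(t)$ on the simplex $\beta\ge0$, $\sum\beta_i\le1$. By equivalence of norms on polynomials of degree at most $M$, its coefficients are $O(t)$. This gives (3) for $P$. The remainder $f-P$ contributes $O(t^{(M+1)/M})$.

For $|v|_t=1$ and $|\sigma|\le1$, convexity and (3) give

$$0\le\nabla^2f(x+\sigma v)[u,u]\le\|u\|_x^2+\sigma T[u,u,v]+C\sigma^2t|u|_t^2 .$$

Also, $\|u\|_x\le C'\sqrt t\,|u|_t$ by (3). Take $\sigma=\pm\|u\|_x/(C'\sqrt t\,|u|_t)$, or let $\sigma\to0$ from both sides if $\|u\|_x=0$. This proves the first part of (4). The same argument in the Euclidean norm proves the second.

Finally, $g-\nabla^2f(0)x=\int_0^1(1-\sigma)\nabla^3f(\sigma x)xx\,d\sigma$. By (4) and (3), the integrand has norm $\lesssim\|x\|\,\|x\|_{\sigma x}\lesssim\|x\|\sqrt t$. $\square$

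In particular,

$$G+r\lesssim\sqrt t,\quad\|g_{\mathcal N}\|\lesssim\tau\sqrt t,\quad\|B_{\mathcal{RN}}\|\lesssim\tau,\quad G\lesssim\min\{G,r\}+\|x\|\sqrt t.\tag{6}$$

Next we bound the steps $s^1,s$ taken from $x$. Define

$$\lambda=HG^\alpha,\quad w=\tfrac\theta2Ts^1s^1,\quad\|u\|_\lambda^2=u^T(B+\lambda I)u,\quad\gamma=\frac{t^{(1-1/m)(\alpha_m-\alpha)}}H .$$

**Lemma 2.** If $x\ne0$ is near $0$ and $\gamma\le1$, then

$$\|s\|_\lambda+\frac{|w^Tx|}{\sqrt t}\lesssim G+\sqrt{\gamma t}\lesssim\sqrt t,\qquad\|w\|\lesssim t^{1/M}\sqrt t .$$

**Proof.** Consider a system $(B+\lambda I)u=v$, and put $\chi(v)=\|v_{\mathcal N}\|+\tau\|v_{\mathcal R}\|$. Let $D=B_{\mathcal{RR}}+\lambda I$, and let $\Sigma\succeq\lambda I$ be its Schur complement. With $\tilde v=v_{\mathcal N}-B_{\mathcal{NR}}D^{-1}v_{\mathcal R}$, block elimination gives

$$u_{\mathcal N}=\Sigma^{-1}\tilde v,\quad u_{\mathcal R}=D^{-1}(v_{\mathcal R}-B_{\mathcal{RN}}u_{\mathcal N}),\quad\|u\|_\lambda^2=v_{\mathcal R}^TD^{-1}v_{\mathcal R}+\tilde v^T\Sigma^{-1}\tilde v .$$

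Since $\|\tilde v\|\lesssim\chi(v)$, it follows from (2) that

$$\sqrt t\,|u|_t\lesssim\|v_{\mathcal R}\|+\frac{\tau\chi(v)}\lambda,\qquad\|u\|_\lambda^2\lesssim\|v_{\mathcal R}\|^2+\frac{\chi(v)^2}\lambda.\tag{7}$$

Let $\chi_0=\min\{G,\tau\sqrt t\}$. By (6), $\chi(g)\lesssim\chi_0$ and $\tau G\lesssim\chi_0$. The inequality $\chi_0\le G^\alpha(\tau\sqrt t)^{1-\alpha}$ gives

$$\tau\chi_0/\lambda\le\gamma\sqrt t,\qquad\chi_0^2/\lambda\le\gamma t .$$

Apply (7) with $v=-g$ and write $\nu=\|s^1\|_\lambda$. We obtain

$$|s^1|_t\lesssim1,\qquad\nu^2\lesssim G^2+\gamma t,\qquad\frac{\tau^2\nu^2}\lambda\lesssim\frac{(\tau G)^2}\lambda+\frac{\tau^2\chi_0^2}{\lambda^2}\lesssim\gamma t .$$

By (4), $|w^Tv|\lesssim\nu\sqrt t\,|v|_t$ for every $v$. Hence $|w^Tx|\lesssim\nu\sqrt t$, $\|w_{\mathcal R}\|\lesssim\nu$ and $\chi(w)\lesssim\tau\nu$. Applying (7) with $v=-w$ gives

$$\|s-s^1\|_\lambda^2\lesssim\nu^2+\tau^2\nu^2/\lambda\lesssim G^2+\gamma t .$$

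This proves the first claim. The second follows from $\|w\|\lesssim\|s^1\|\nu$ and (2). $\square$

We can now prove convergence. Near the minimizer, the argument does not require $f$ to decrease.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, $\theta\in\{0,1\}$ and $0<\alpha\le\alpha_m$.

1. Let $H>0$ be arbitrary if $\alpha<\alpha_m$, and sufficiently large if $\alpha=\alpha_m$. Then $x^*$ has arbitrarily small neighborhoods that Algorithm 1 never leaves. From any point of these neighborhoods, $x_k\to x^*$ and $\sum_k(f(x_k)-f^*)/\lambda_k<\infty$.
2. For every bounded set $X$, there is $H_X$ such that $x_k\to x^*$ whenever $H\ge H_X$ and $x_0\in X$.

Here termination at $x^*$ counts as convergence.

**Proof.** Write $x_+=x+s$ and $r_+=\|(x_+)_{\mathcal R}\|$.

*Step 1: the distance.* We have $\lambda s=-(g+w+Bs)$, $g^Tx\ge t$ and $\|x\|_x\lesssim\sqrt t$. By Lemma 2,

$$\lambda(\|x_+\|^2-\|x\|^2)=-2(g+w+Bs)^Tx+\lambda\|s\|^2\le-2t+C\sqrt t\,(G+\sqrt{\gamma t}).$$

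Use the last estimate in (6) and Young's inequality. There are constants $\gamma_0\in(0,1]$ and $C_1$ such that, for small $x$ and $\gamma\le\gamma_0$,

$$\lambda(\|x_+\|^2-\|x\|^2)\le-\tfrac32t+C_1\min\{G,r\}^2.\tag{8}$$

*Step 2: the component in $\mathcal R$.* Equation (1) gives

$$(B_{\mathcal{RR}}+\lambda I)(x_+)_{\mathcal R}=\lambda x_{\mathcal R}+(B_{\mathcal{RR}}x_{\mathcal R}-g_{\mathcal R})-w_{\mathcal R}-B_{\mathcal{RN}}s_{\mathcal N}.$$

The second and third terms on the right are $O(t^{1/M}\sqrt t)$, by (5), (6) and Lemma 2. The last is $O(\tau\sqrt{t/\lambda})$. Therefore

$$r_+\le\frac{\lambda r+\mu E}{\lambda+\mu},\qquad E=C\sqrt t\left(t^{1/M}+\frac\tau{\sqrt\lambda}\right).$$

The function $h(r)=r^2+r^{2-\alpha}/H$ is increasing and convex, so

$$h(r_+)-h(r)\le\frac\mu{\lambda+\mu}\,(h(E)-h(r)).$$

Moreover, $\lambda h(r)=\lambda r^2+G^\alpha r^{2-\alpha}\ge(\lambda+1)\min\{G,r\}^2$. Thus

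$$\lambda(h(r_+)-h(r))\le-\mu\min\{G,r\}^2+\min\{1,\lambda\}E^2+G^\alpha E^{2-\alpha}.\tag{9}$$

The middle term is $\lesssim t(t^{2/M}+\tau^2)$. Since $(\tau\sqrt t)^{2-\alpha}=t\gamma H$, the last term is

$$\lesssim t^{1+(2-\alpha)/M}+t\,G^{\alpha^2/2}\,\gamma^{1-\alpha/2}(\gamma H)^{\alpha/2}.$$

As $\gamma\le1$ and $\gamma H\le1$, both terms are $o(t)$ as $x\to0$, uniformly in $H$.

*Step 3: a Lyapunov function.* Put $V(x)=\|x\|^2+(C_1/\mu)h(r)$. By (8) and (9), there is $\rho>0$, independent of $H$, such that

$$V(x_+)\le V(x)-\frac{f(x)}\lambda\qquad\text{if }0<\|x\|\le\rho\text{ and }\gamma\le\gamma_0.\tag{10}$$

Under the conditions of part 1, $\gamma\le\gamma_0$ near $0$. Small sublevel sets of $V$ are therefore invariant, and in them $\sum f(x_k)/\lambda_k\le V(x_0)$. Since $t/\lambda\gtrsim t^{1-\alpha/2}/H$, we get $f(x_k)\to0$ and hence $x_k\to0$.

*Step 4: distant starting points.* Let $H\ge1/\gamma_0$. Then (10) applies on $\{V\le\rho^2\}$, and this set contains an open ball $U$ about $0$ that is independent of $H$. Choose a compact level set $\mathcal L\supset X$. On $\mathcal L\setminus U$, the gradient norm is bounded away from zero, and $s=-g/\lambda+O(\lambda^{-2})$ uniformly as $H\to\infty$. For large $H$, it follows that $f(x_+)\le f(x)-G^{2-\alpha}/(2H)$ there. The iterates thus enter $U$ after finitely many steps. $\square$

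## 4. Counterexamples

In this section, $\theta=1$ and $\alpha_m<\alpha\le1$. Fix an even $m\ge4$ and an integer $\ell\ge3$. For $x\in\mathbb R$ or $x\in\mathbb R^2$, and $y\in\mathbb R$, let

$$F(x,y)=\frac1m\sum_ix_i^m+\frac12y^{\ell(m-2)}x^TAx-y^{\ell(m-1)}b^Tx+c\,y^{\ell m}.\tag{11}$$

The symmetric matrix $A$ has diagonal entries $a>0$ and off-diagonal entries $\varepsilon\ge0$, with $\varepsilon=0$ in the scalar case. Put $\varphi(\xi)=F(\xi,1)$, so that $F(y^\ell\xi,y)=y^{\ell m}\varphi(\xi)$.

**Lemma 3.** There is $C=C(m,\ell)$ with the following property. If $\varepsilon\le a/C$ and $c\ge C(\|b\|^2/a+a+a^2)$, then $F$ is convex, its unique minimizer is $0$, and its degeneracy order is $m$.

**Proof.** At $(\xi,1)$ we have $F_{xx}\succeq\operatorname{diag}(\xi_i^{m-2}+a/2)$ and $F_{xy}=\ell(m-2)A\xi-\ell(m-1)b$. Since $\xi_i^2/(\xi_i^{m-2}+a/2)\le1+2/a$,

$$F_{xy}^TF_{xx}^{-1}F_{xy}\lesssim\|b\|^2/a+a+a^2+\varepsilon^2\|\xi\|^2/a .$$

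On the other hand,

$$F_{yy}\ge2a\|\xi\|^2-C'\|b\|\|\xi\|+c\ge a\|\xi\|^2-C''\|b\|^2/a+c .$$

For large $C$, the Schur complement is therefore positive. By scaling, $\nabla^2F\succ0$ whenever $y\ne0$, and $F$ is convex by continuity. Also $\nabla F(0)=0$, and $F$ is not constant on any segment starting at $0$. So $0$ is the unique minimizer. The lowest-degree part of $F$ is $\sum x_i^m/m$. $\square$

We use two instances. Both satisfy the conditions of Lemma 3.

**Problem 1.** Take $x\in\mathbb R^2$, $\ell=3$ and $b=(1,1)$. With $p=m-1$ and a small $\delta>0$, set

$$\kappa=\frac{p-1}{2p^2},\qquad\Lambda=\kappa\delta^{1-2p},\qquad a=\delta^p,\qquad\varepsilon=\frac p\Lambda,\qquad c=\delta^{-m}.$$

**Problem 2.** Take $x\in\mathbb R$, $m=4$, any $\ell\ge3$, $a=15$, $b=124$ and a large $c$.

Above the threshold, the regularization becomes negligible in $x$ but remains dominant in $y$. To describe this, let $S^1(\xi)$ and $S(\xi)$ be the steps (1) for $\varphi$ with $\lambda=0$. Define

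$$\Phi(\xi)=\xi+S(\xi),\qquad\psi(\xi)=\tfrac1\ell F_y(\xi,1)=mc-(m-1)b^T\xi+\tfrac{m-2}2\xi^TA\xi,$$

$$d(\xi)=\psi(\xi)+\nabla\psi(\xi)^TS+\tfrac12\nabla^2\psi[S^1,S^1].$$

**Lemma 4.** Fix $F$ as in Lemma 3, and fix $\alpha$ and $H$. Write a step of Algorithm 1 in the coordinates $\xi=x/y^\ell$, $\zeta=\log y$. As $y\downarrow0$, uniformly on compact sets where $\nabla\varphi\ne0$, the difference $(\xi_+,\zeta_+)-(\Phi(\xi),\zeta)$ tends to zero together with its first derivatives in $(\xi,\zeta)$. Moreover,

$$\zeta_+-\zeta=-\frac\ell H\,y^e\left(\frac{d(\xi)}{\|\nabla\varphi(\xi)\|^\alpha}+o(1)\right),\qquad e=\ell m-2-\ell(m-1)\alpha>0.\tag{12}$$

**Proof.** We have $\|\nabla F\|=y^{\ell(m-1)}\Gamma$, where $\Gamma^2=\|\nabla\varphi\|^2+\ell^2y^{2\ell-2}\psi^2$. Write the step as $(y^\ell X,yY)$, and scale $s^1$ in the same way. Then (1) becomes the same pair of systems at $(\xi,1)$, with $\lambda I$ replaced by $\operatorname{diag}(\sigma I,1/\omega)$, where

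$$\sigma=H\Gamma^\alpha y^{\ell(m-1)(\alpha-\alpha_m)},\qquad\omega=\frac{y^e}{H\Gamma^\alpha}.$$

Both quantities tend to zero with their first derivatives in $(\xi,\zeta)$.

Multiply the last row of each system by $\omega$. The resulting systems are smooth in $(\xi,\sigma,\omega)$. At $\sigma=\omega=0$ they are nonsingular, with solutions $(S^1,0)$ and $(S,0)$. The last row of the second system then gives $Y=-\omega(\ell d(\xi)+o(1))$. The claims follow from $\xi_+=(\xi+X)/(1+Y)^\ell$ and $\zeta_+=\zeta+\log(1+Y)$. $\square$

In Problem 1, a coordinate of $\xi$ just below $0$ makes a very long step. This step raises $y$ and knocks the other coordinate out of its equilibrium near $1$. The two coordinates can then exchange roles, as we now show.

If $A$ is dropped, $\Phi$ acts on each coordinate as Chebyshev's iteration for $z^p=1$:

$$\Phi_0(z)=qz+\frac{2p-1}{p^2}z^{1-p}-\kappa z^{1-2p},\qquad\Phi_0'(z)=q(1-z^{-p})^2.\tag{13}$$

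Here $q=(p-1)(2p-1)/(2p^2)\in[5/9,1)$ and $\Phi_0(1)=1$. Fix a small $\eta>0$ such that $|v-1|\le\eta$ implies $v^p\ge1/2$ and $v^{p-1}\Phi_0(v)\in[0.8,1.2]$. Then $0\le\Phi_0'\le q$ on $[1-\eta,\infty)$.

An *admissible arc* is a $C^1$ graph $\{(z,v(z)):|z|\le1\}$ with $|v-1|\le\eta$ and $|v'|\le1$, or its image under exchange of the two coordinates. The map $\Phi$ commutes with this exchange.

**Lemma 5.** In Problem 1, let $\delta$ be sufficiently small in terms of $m$. There are integers $n_-,n_+$ such that every admissible arc has compact subarcs $I_-,I_+$ with the following properties.

1. On $I_\pm$, the coordinates of $\Phi^{n_\pm}$, in a suitable order, are functions $Z(z),W(z)$ with
$$|Z'|\ge2,\qquad|W'|\le|Z'|/2,\qquad|W-1|\le q\eta .$$
The range of $Z$ contains $[-3/2,3/2]$.
2. The points $\Phi^j(\xi)$, for $\xi\in I_\pm$ and $0\le j<n_\pm$, lie in a compact set, independent of the arc, on which $\nabla\varphi\ne0$ and $S\ne0$.
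3. For every $\alpha\in[\alpha_m,1]$, the sum of $d/\|\nabla\varphi\|^\alpha$ over these $n_\pm$ points is at least $1$ for $\xi\in I_-$ and at most $-1$ for $\xi\in I_+$.

**Proof.** All estimates are for $\delta\to0$ and are uniform over admissible arcs.

By (13), $\Phi_0$ maps $(-\infty,0)$ increasingly onto $\mathbb R$. Let $J_0=[-2,2]$, and let $J_{j+1}$ be the negative preimage of $J_j$. For negative $z$ bounded away from zero, $qz<\Phi_0(z)\le qz+C$. Hence

$$|z|\asymp q^{-j},\qquad q\le\Phi_0'(z)\le q(1+Cq^j)\qquad(z\in J_j,\ j\ge1).\tag{14}$$

*Step 1: the subarc $I_-$.* The map $\Phi_0$ increases from $-\infty$ to $1$ on $(0,1)$. Let $I_-$ lie over the preimage of $J_1$ in $(0,1)$, and put $n_-=2$. At such a point, $\Phi_0(z)<z$, which is equivalent to $z^{-p}-1>2p/(p-1)$. Therefore

$$(\Phi_0\circ\Phi_0)'(z)\ge\left(\frac{2pq}{p-1}\right)^2\ge\frac{25}9 .$$

The other coordinate contracts toward $1$ by the factor $q^2$ or better. On the compact sets involved, $\Phi\to\Phi_0\times\Phi_0$ in $C^1$, $\|\nabla\varphi\|\asymp\|S\|\asymp1$, and $d=mc+O(1)$. All three claims follow for $I_-$.

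*Step 2: two long steps.* Put $\tilde S=S-S^1$. For $\{i,j\}=\{1,2\}$, the equations defining $\Phi$ are

$$
\begin{aligned}
(p\xi_i^{p-1}+a)S_i^1+\varepsilon S_j^1&=1-\xi_i^p-a\xi_i-\varepsilon\xi_j,\\
(p\xi_i^{p-1}+a)\tilde S_i+\varepsilon\tilde S_j&=-\tfrac{p(p-1)}2\xi_i^{p-2}(S_i^1)^2 .
\end{aligned}\tag{15}
$$

At $\xi=(-\delta u,v)$, take $\delta^{p-1}S^1_1$, $S^1_2$, $\tilde S_1/\Lambda$ and $\tilde S_2$ as unknowns. After multiplication by powers of $\delta$, the two systems are smooth and nonsingular at $\delta=0$. The first and third unknowns tend to $u^{1-p}/p$ and $u^{1-2p}$. Since $\varepsilon\Lambda=p$, we obtain

$$\Phi(-\delta u,v)=\Big(\Lambda\big(u^{1-2p}+O(\delta)\big),\ \Phi_0(v)-v^{1-p}u^{1-2p}+O(\delta)\Big).\tag{16}$$

At $\xi=(\Lambda U,\delta V)$, take $S^1_1/\Lambda$, $\delta^{p-1}S^1_2$ and $\tilde S/\Lambda$ as unknowns. The first two tend to $-U/p$ and $(1-(p-1)U)V^{1-p}/p$. In the same way,

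$$\Phi(\Lambda U,\delta V)=\Lambda\Big(qU+O(\delta),\ -((p-1)U-1)^2V^{1-2p}+O(\delta)\Big).\tag{17}$$

The error terms and their first derivatives are $O(\delta)$ on compact sets of positive $u,v,U,V$.

Let $N$ be the least integer with $2\Lambda q^N\le\eta/2$. Then $\Lambda q^N\asymp1$ and $N=O(\log(1/\delta))$. By (14), $J_N\subset-\Lambda[c_1,c_2]$ for positive constants $c_1,c_2$. Fix a compact interval $\mathcal V\subset(0,\infty)$ on which the range of $((p-1)U-1)^2V^{1-2p}$ contains $[c_1/2,2c_2]$ for every $U\in[3/4,5/4]$.

On an admissible arc, put $z=-\delta u$ with $1/2\le u\le2$. Then $|dv/du|\le\delta$. The second coordinate in (16) increases from a negative to a positive value, with derivative $\asymp1$. Restrict the arc so that this coordinate is $\delta V$ with $V\in\mathcal V$. The first coordinate is then $\Lambda U$, where

$$U\in[3/4,5/4],\qquad dU/dV=O(\delta),\qquad|dV/dz|\asymp\delta^{-2}.$$

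By (17), a further subarc $I_+$ is mapped by $\Phi^2$ onto a graph over the second coordinate $\xi_2\in J_N$, with

$$\xi_1\in[\Lambda/3,2\Lambda],\qquad d\xi_1/d\xi_2=O(\delta),\qquad|d\xi_2/dz|\asymp\Lambda\delta^{-2}.\tag{18}$$

*Step 3: the return.* First follow a point of (18) for $N$ steps of $\Phi_0\times\Phi_0$. After $j<N$ steps, its second coordinate lies in $J_{N-j}$. Its first coordinate lies between $\max\{1,q^j\Lambda/3\}$ and $1+2q^j\Lambda$. Both therefore have magnitude $\asymp q^{j-N}$. After $N$ steps, the first coordinate is within $\eta/2$ of $1$, and the second ranges over $[-2,2]$.

Where $|\xi_1|\asymp|\xi_2|\gtrsim1$, the maps $\Phi$ and $\Phi_0\times\Phi_0$ differ by $O(a)$ in $C^1$. To see this, rescale $\xi$ in (15) by its norm $\rho$. The matrix $A$ becomes $\rho^{1-p}A$, and the solution depends smoothly on it. Also, $\Phi_0''$ is bounded there.

By (14), a product of $i$ consecutive Jacobians along the decoupled orbit has norm $O(q^i)$. Since $Na\to0$, induction shows that the orbit under $\Phi$ stays within $O(a)$ of the decoupled orbit. Each Jacobian then changes by $O(a)$, and so

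$$D\Phi^N=D(\Phi_0\times\Phi_0)^N+O(Naq^N).$$

The main term is diagonal. Its first entry lies in $[0,q^N]$, and its second is at least $q^N$. Together with (18), this gives $|Z'|\gtrsim\delta^{-2}$ and $W'/Z'=o(1)$, where $Z$ is the second coordinate. Claim 1 follows with $n_+=N+2$.

*Step 4: the sum.* At the initial point, $\|\nabla\varphi\|\asymp1$, $S=(\Lambda U+o(1),O(1))$ and $a\|S^1\|^2=O(\delta^{2-p})$. Since $c=o(\Lambda)$,

$$d=-p\Lambda U+o(\Lambda).$$

At each of the other $N+1$ points, $\|S^1\|\lesssim\|S\|\asymp\|\xi\|\gtrsim1$ and $\|\nabla\varphi\|\gtrsim\|\xi\|^p$. This proves claim 2. It also gives $|d|\lesssim c+\|\xi\|^2$ at those points. Because $p\alpha\ge m-2\ge2$, they contribute $O(Nc)$ in total. Finally, $Nc/\Lambda=O(\delta^{p-2}\log(1/\delta))\to0$, so the sum tends to $-\infty$. $\square$

By (12), one subarc raises $y$ and the other lowers it. Choosing between them keeps $y$ at any prescribed small scale.

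**Theorem 2.** For every even $m\ge4$, there is a convex polynomial $F$ of degree $3m$ in three variables, with unique minimizer $0$ and degeneracy order $m$, that has the following property. Let $\theta=1$, $\alpha\in(\alpha_m,1]$ and $H>0$. Then every neighborhood of $0$ contains an entire infinite orbit of Algorithm 1 along which $F-\min F$ is bounded away from zero.

**Proof.** Take Problem 1, with $\delta$ fixed by Lemma 5. Call a curve in $(\xi,\zeta)$-space admissible if it is the graph of a $C^1$ function $\zeta(z)$ with $|\zeta'|\le1$ over an admissible arc. On such a curve, $\zeta$ varies by at most $2$.

Apply $n_\pm$ steps of Algorithm 1 to the part over $I_\pm$. By Lemma 4, this map differs from $(\Phi^{n_\pm}(\xi),\zeta)$ by $o(1)$ in $C^1$ as $\zeta\to-\infty$, uniformly over the curves. The bounds in Lemma 5(1) leave a fixed margin, and the new slope of $\zeta$ is at most $1/2+o(1)$. Hence the image contains an admissible curve whenever $\zeta$ is sufficiently negative. By (12) and Lemma 5(3), these steps together increase $\zeta$ over $I_+$ and decrease it over $I_-$. During the steps, $\zeta$ changes by less than $1$.

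Fix a sufficiently negative $\zeta_0$, and start from an admissible curve with $\zeta\equiv\zeta_0$. Use $I_+$ if $\max\zeta\le\zeta_0$ on the current curve, and use $I_-$ otherwise. In the latter case, $\min\zeta>\zeta_0-2$. By induction, every curve in the resulting sequence lies in $\zeta_0-3\le\zeta\le\zeta_0+1$.

The corresponding parts of the initial curve form a nested sequence of nonempty compact sets. Along the orbit of a common point, $y_k\asymp\exp(\zeta_0)$, and $\xi_k$ stays in a compact set independent of $\zeta_0$. This orbit lies in the given neighborhood if $\zeta_0$ is negative enough. Its function values are at least $y_k^{3m}\min\varphi$, where $\min\varphi>0=\min F$. $\square$

**Remark 1.** The example can be given a globally Lipschitz third derivative without changing it near $0$. Multiply $F$ by a smooth cutoff that equals $1$ on the ball of radius $2$ and vanishes outside the ball of radius $3$. Then add a large multiple of $\vartheta(\|\cdot\|^2)$, where $\vartheta$ is smooth, convex, zero on $[0,1]$, strictly increasing afterwards, and eventually affine. The result is convex and satisfies Assumptions 1 and 2 of [11].

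For $m=4$ and $\alpha=4/5$, the orbit also satisfies the side condition $\|s_k\|\gtrsim\|s_k^1\|$ imposed in [11]. Indeed, Lemmas 4 and 5(2) give $\|s_k\|\gtrsim y_k^3$ and $\|s_k^1\|\lesssim y_k^3+y_k^{1+e}$, with $e=14/5$. Thus the $O(k^{-5})$ case of [11, Theorem 2] does not hold for any value of the regularization constant.

The starting points in Theorem 2 are specially selected. The next effect occurs on an open set.

**Theorem 3.** Let $F$ be the convex polynomial of Problem 2, with $c$ sufficiently large in terms of $\ell$. For $\theta=1$, every $\alpha\in(2/3,1]$ and every $H>0$, there is an open set with $0$ in its closure from which the iterates satisfy

$$F(x_k,y_k)-\min F\asymp k^{-4/(4-3\alpha-2/\ell)}\qquad(k\to\infty).$$

**Proof.** At $\xi=1$, the first four derivatives of $\varphi$ are $-108$, $18$, $6$ and $6$. Hence $S^1=6$ and $S=0$. Moreover,

$$\Phi'=\frac{(\varphi')^2\big(3(\varphi''')^2-\varphi''\varphi''''\big)}{2(\varphi'')^4}$$

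vanishes at $1$. Choose $\eta>0$ so that $|\Phi(\xi)-1|\le\eta/2$ and $\varphi'(\xi)\ne0$ for $|\xi-1|\le\eta$. On this interval, $d=4c+O(1)$ is positive for large $c$.

By Lemma 4, the set $\{|\xi-1|<\eta,\ 0<y<\bar y\}$ is invariant for small $\bar y$, and on it $\log(y/y_+)\asymp y^e$. Therefore $y_+^{-e}-y^{-e}\asymp1$, so $y_k\asymp k^{-1/e}$. Finally, $F(x_k,y_k)\asymp y_k^{4\ell}$ and $e=\ell(4-3\alpha)-2$. $\square$

For $\alpha=4/5$, this rate is slower than $k^{-3}$ when $\ell\ge8$, and it approaches $k^{-5/2}$ as $\ell$ grows.

## 5. Results

Among smooth convex functions with polynomial growth at a singular minimizer of degeneracy order $m$, the largest exponent in $(0,1]$ for which the gradient-regularized Chebyshev–Halley method is guaranteed to converge with a large fixed $H$ is $(m-2)/(m-1)$. In particular, $2/3$ is always admissible, and $4/5$ is admissible whenever the fourth derivative vanishes on the null space of the Hessian. Above the threshold, neither polynomial structure nor a larger $H$ restores the guarantee.

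Two questions remain. We have not shown that nonconvergence can occur on a set of starting points of positive measure. Also, Theorem 1 covers the regularized Newton method, but the counterexamples rely on the Chebyshev–Halley correction, so Newton's threshold may be larger.
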